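# Neural Collapse in Bias-Free Max-Margin ReLU Networks Can Fail at Any Prescribed Finite Set of Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

Additional layers are commonly expected to promote Neural Collapse (NC). We test this expectation on globally optimal, bias-free ReLU networks for binary classification. For every finite set of depths, we construct a linearly separable dataset of unit vectors on which every max-margin network has arbitrarily large NC1 at those depths and NC1 exactly zero at all other depths. This holds for all hidden widths of at least two. Thus collapse can begin at any prescribed depth, and adding one layer can destroy it. The proof reduces the max-margin problem exactly, at every depth, for a class of mirrored datasets, and gives a formula for the last-layer features of every optimum. Within this class only finitely many depths fail to collapse, and for $n$ well-conditioned pairs the worst-case depth needed is of order $n\log n$.

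## 1. Introduction

Neural collapse is the tendency of trained classifiers to map each class to a single last-layer feature [12]. Once the inputs are taken into account, it depends on both the data and the architecture [6, 11]. A recent study of Gaussian XOR [1] gives a clear example. Two-layer ReLU features aligned with the signal directions have NC1 close to 2 or larger, whereas an explicit three-layer network has small NC1. That construction shows what three layers can represent. It leaves open how depth affects the representation that the training objective selects. Is there a universal depth at which collapse begins? Once it begins, does it persist?

Much of the existing evidence favors depth. Collapse is optimal at every depth in the binary deep unconstrained features model [14]. With more classes, low-rank bias changes the optimal arrangement of the class means [15]. For networks that depend on their inputs, positive results cover linear heads [9], constrained representation costs [18], and normalized residual architectures as the depth tends to infinity [16]. Experiments [4] and a theory of deep linear networks [5] also indicate stronger collapse in deeper models, although the training time needed to reach it can be non-monotone in depth [13].

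We show that, for plain bias-free ReLU networks, both questions have a negative answer in a strong sense. There is, for example, a dataset on which the optimal networks fail to collapse precisely at the prime depths below 100. Expressivity plays no role, since every depth can represent a perfectly collapsed classifier on our data.

Such a statement requires control of all global optima of a deep nonlinear problem. Closed forms are known for deep linear networks [2] and for ReLU networks on rank-one or whitened data [3]. Our tool is a comparison principle for the separation of two feature vectors and the area they span. Its linear part is the classical multiplicative inequality for singular values [7]. We show that a corresponding sharp inequality holds across a ReLU.

**Contributions.** First, we prove that any finite set is the exact set of non-collapsing depths for some dataset. Second, for mirrored data we reduce the deep max-margin problem to an explicit width-two network and describe the last-layer features of every optimum. Third, we show that no infinite set occurs for such data, and determine the worst-case collapse depth up to a constant factor under a conditioning assumption.

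## 2. Model and NC1

**Mirrored data.** Let $z_1,\dots,z_n\in(0,\infty)^D$ and $\varepsilon_1,\dots,\varepsilon_n>0$. A *mirrored dataset* consists of the $2n$ points

$$x_i^\pm=(z_i,\ \pm\varepsilon_i e_i)\in\mathbb R^D\times\mathbb R^n,\qquad y(x_i^\pm)=\pm1 .$$

The *center* $z_i$ carries no label information, and each pair has its own signal coordinate. Centers may repeat, so the classes can consist of several clusters. The data are linearly separable through the origin. We call $\omega_i=\varepsilon_i^{-2}$ the *weight* of pair $i$, and write $\Omega=\sum_i\omega_i$.

**Deep ReLU.** For $\varphi(t)=\max\{t,0\}$ and depth $L\ge2$, consider

$$f_\theta(x)=a^\top h(x),\qquad h(x)=\varphi\big(W_{L-1}\cdots\varphi(W_1x)\big).$$

There are no biases. Throughout, the hidden widths are arbitrary integers of size at least two. For a vector, $|a|$ denotes the entrywise absolute value.

**Max-margin networks.** A *max-margin network* is a global solution of

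$$\min_\theta\ \|a\|^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\quad\text{subject to}\quad \pm f_\theta(x_i^\pm)\ge1\ \text{ for all } i .$$

This problem describes logistic training with vanishing weight decay [17].

**NC1.** With class means $\mu_\pm$ and global mean $\mu_G$ of $h$ over the dataset, we use the metric of [1]:

$$\mathrm{NC1}=\frac{\operatorname{Tr}\Sigma_W}{\operatorname{Tr}\Sigma_B}=\frac{\mathbb E\|h(x)-\mu_y\|^2}{\mathbb E\|\mu_y-\mu_G\|^2}.$$

## 3. The Depths at Which Collapse Fails

**Theorem 1 (Any finite set of depths)** Let $\mathcal B\subset\{2,3,\dots\}$ be finite and let $M>0$. There is a mirrored dataset of unit vectors such that, for every $L\ge2$, every max-margin network of depth $L$ satisfies

$$\mathrm{NC1}\ge M\quad\text{if }L\in\mathcal B,\qquad\qquad \mathrm{NC1}=0\quad\text{if }L\notin\mathcal B .$$

Taking $\mathcal B=\{2,\dots,k\}$ gives a depth hierarchy: collapse occurs exactly when $L>k$. Taking $\mathcal B=\{k\}$ gives a dataset that collapses at every depth except one. The size of the dataset depends on $\mathcal B$ and $M$. The proof is in Appendix B.

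The next result shows that finiteness is the only restriction for mirrored data. Let $\kappa=\max_{i,j,k}z_{ik}/z_{jk}$ measure the conditioning of the centers.

**Theorem 2 (The depth needed for collapse)**

(a) For every mirrored dataset, all max-margin networks of sufficiently large depth have $\mathrm{NC1}=0$. If the inputs are unit vectors and $\|z_i\|\le1/2$, it suffices that

$$L\ge 2+\tfrac43\kappa^2n\log(\kappa^2n).$$

(b) For all large $n$, there is such a dataset of unit vectors, with $\kappa=2$, on which every max-margin network of depth $2\le L\le\frac1{10}n\log n$ has $\mathrm{NC1}>0$.

The proof is in Appendix C. Both theorems rest on the following construction.

## 4. A Width-Two Construction

Put $m=(1,1)/\sqrt2$ and $u=(1,-1)/\sqrt2$. Given $w\in[0,\infty)^D$, $b\in[0,\infty)^n$ and $\rho_2,\dots,\rho_{L-1}\in[0,1]$, define

$$W_1=\big(mw^\top\ \ ub^\top\big),\qquad W_l=uu^\top+\rho_l\,mm^\top,\qquad a=u .$$

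At every stage, the two points of a pair have the form $Cm\pm Tu$. The ReLU acts on the *state* $(T,C)$ by

$$\Pi(T,C)=\begin{cases}(T,C),&T\le C,\\[2pt] \big(\tfrac{T+C}2,\tfrac{T+C}2\big),&T>C.\end{cases}$$

Pair $i$ leaves the first layer in state $\Pi(\varepsilon_ib_i,\,w^\top z_i)$, and layer $l$ maps $(T,C)$ to $\Pi(T,\rho_lC)$. The outputs are $\pm T_i$, where $T_i$ is the final value of $T$. Minimizing the product of the squared layer norms gives the reduced problem

$$\min\ J=(\|w\|^2+\|b\|^2)\prod_{l=2}^{L-1}(1+\rho_l^2)\quad\text{subject to}\quad T_i\ge1\ \text{ for all } i. \tag{R}$$

The choice $w=0$, $b_i=2/\varepsilon_i$, $\rho_l=1$ is feasible and perfectly collapsed. We write

$$P=\prod_{l=2}^{L-1}\rho_l,\qquad v=Pw,\qquad c_i=v^\top z_i,\qquad t_i=\varepsilon_ib_i .$$

**Theorem 3 (Exact reduction at every depth)** For every mirrored dataset and every $L\ge2$, the solutions of (R) are max-margin networks, up to positive rescaling of layers and padding with zeros. Conversely, for every max-margin network there is a solution of (R) such that, after a rescaling of layers with $\|a\|=1$,

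$$h(x_i^\pm)=\max\{1,c_i\}\,|a|\pm a,\qquad |a|^\top a=0 .$$

Consequently $f_\theta(x_i^\pm)=\pm1$ and, with $i$ uniform on $\{1,\dots,n\}$,

$$\mathrm{NC1}=\operatorname{Var}_i\big(\max\{1,c_i\}\big).$$

This vanishes if and only if $c_i\le1$ for all $i$.

In the collapsed case the two class features are orthogonal and have equal norm, and the classifier is proportional to their difference. The proof is in Appendix A.

The mechanism is as follows. A ReLU transmits the full difference within a pair only if both points sit on a large enough common offset. Carrying that offset through the network costs norm. The offset is linear in the center, so raising it for one cluster can overshoot on another. The within-class variability comes entirely from this overshoot. The next result shows how the depth decides which clusters are worth the cost.

Fix centers $z_g\in(0,\infty)^D$ and exponents $\gamma_g\in[0,1)$, indexed by finitely many clusters $g$. Suppose that the pairs in cluster $g$ have center $z_g$ and total weight

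$$\Omega_g\asymp N^{1-\gamma_g}\qquad(N\to\infty).$$

Call $g$ *heavy* if $\gamma_g=0$ and *light* otherwise. Assume that some cluster is heavy and that no $\gamma_g$ is the reciprocal of an integer. Define

$$I_L=\Big\{g:\gamma_g<\frac1{L-1}\Big\},\qquad v_L=\arg\min\big\{\|v\|:\ v^\top z_g\ge1\ \text{ for all }g\in I_L\big\}.$$

**Proposition 4 (Depth selects clusters)** The following statements hold for all solutions of (R).

(a) For fixed $L$, we have $v\to v_L$ as $N\to\infty$.

(b) Fix $L$. Suppose that the centers $(z_g)_{g\in I_L}$ are linearly independent, that $v_L$ is a combination of them with all coefficients positive, and that $v_L^\top z_g<1$ for $g\notin I_L$. Then all $c_i\le1$ for large $N$.

(c) Let $K$ be a positive integer with $\gamma_g>1/K$ for every light $g$. Suppose that

$$\sum_{g'\text{ heavy},\ g'\ne g}\frac{z_g^\top z_{g'}}{\|z_{g'}\|^2}<1\qquad\text{for every } g. \tag{1}$$

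Then, for large $N$, all $c_i\le1$ simultaneously for every $L>K$.

The condition in (b) asks that every selected center be a support vector of a one-class problem. The analogous property of linear classifiers is studied in [8].

**Remark 5** Without the unit-norm requirement, four points already give the hierarchy. Fix $k\ge2$ and $0<r<1$, put $\gamma=1/(k-\frac12)$, and take

$$(1,\pm\varepsilon,0),\qquad (r,0,\pm\varepsilon^{1-\gamma}).$$

Apply Proposition 4 with $N=\varepsilon^{-2}$. As $\varepsilon\to0$, NC1 tends to $(1/r-1)^2/4$ for each $L\le k$. For small $\varepsilon$, it is zero for all $L>k$.

## 5. Consequences for Training

**Corollary 6 (Weight decay, noise and gradient flow)** Fix a dataset from Theorem 1, a depth $L$, the widths, and $\delta>0$. Each of the following networks has $\mathrm{NC1}>M-\delta$ if $L\in\mathcal B$, and $\mathrm{NC1}<\delta$ otherwise.

(a) Every global minimizer of the logistic or square loss plus $\lambda\|\theta\|^2$, for all sufficiently small $\lambda>0$.

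(b) For each such $\lambda$ and all sufficiently small $\sigma$, every global minimizer of the corresponding population objective when $\mathcal N(0,\sigma^2I)$ noise is added to the inputs and the labels are kept. Here NC1 is the population metric.

(c) Every point on the trajectories of unregularized logistic gradient flow started in a certain nonempty open set.

The proof is in Appendix D. We do not claim that gradient flow from a random initialization reaches a global optimum. The results concern bias-free binary classifiers, and the reduction does not cover Gaussian XOR itself. They show that the transition from two to three layers studied in [1] is one of many possible patterns: without assumptions on the data, the behavior at one depth implies nothing about the behavior at another.

## Appendix A. Proof of Theorem 3

The proof has three parts: a comparison principle, optimality conditions for (R), and an analysis of the equality case.

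For vectors $p,q$, define their *state* $s(p,q)=(\tau,\chi)\in[0,\infty)^2$ by

$$\tau^2=\tfrac12\big(\|p\|\|q\|-p^\top q\big),\qquad \chi^2=\tfrac12\big(\|p\|\|q\|+p^\top q\big).$$

The state is unchanged by $(p,q)\mapsto(rp,q/r)$ for $r>0$. Direct computation gives

$$\tau=\inf_{r>0}\tfrac12\|rp-q/r\|,\qquad \tau\chi=\tfrac12\|p\wedge q\|,\qquad \tau^2+\chi^2=\|p\|\|q\|, \tag{2}$$

where $\|p\wedge q\|$ is the area of the parallelogram spanned by $p$ and $q$.

Write $p,q=\bar p\pm d$, and call the pair *balanced* if $\|p\|=\|q\|$. We always have $\tau\le\|d\|$, with equality exactly for balanced pairs. For those pairs, $\bar p\perp d$ and $s(p,q)=(\|d\|,\|\bar p\|)$, in agreement with Section 4. Finally, write

$$(\tau,\chi)\preceq(T,C)\quad\Longleftrightarrow\quad \tau\le T\ \text{ and }\ \tau\chi\le TC .$$

**Lemma 7 (Comparison principle)** Let $s(p,q)=(\tau,\chi)$.

(a) If $W$ has largest singular values $\sigma_1\ge\sigma_2$, then $s(Wp,Wq)\preceq(\sigma_1\tau,\sigma_2\chi)$.

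(b) We have $s(\varphi(p),\varphi(q))\preceq\Pi(\tau,\chi)$. Suppose equality holds for a balanced pair with $\tau,\chi>0$. If $\tau\le\chi$, then $p,q\ge0$. If $\tau>\chi$, then $\bar p/\chi=|d|/\tau$.

(c) If $(\tau,\chi)\preceq(T,C)$, then $\Pi(\tau,\chi)\preceq\Pi(T,C)$. If in addition $T>0$ and the two images coincide, then $(\tau,\chi)=(T,C)$.

**Proof** Part (a) follows from (2), since $W$ multiplies lengths by at most $\sigma_1$ and areas by at most $\sigma_1\sigma_2$.

For (b), let $(\tau',\chi')$ be the new state. First suppose $\tau\le\chi$, that is, $p^\top q\ge0$. The ReLU is positively homogeneous and 1-Lipschitz, so (2) gives $\tau'\le\tau$. The area bound is trivial if $q=0$. Otherwise, with $r=p^\top q/\|q\|^2\ge0$,

$$\|\varphi(p)\wedge\varphi(q)\|\le\|\varphi(q)\|\,\|\varphi(p)-r\varphi(q)\|\le\|q\|\,\|p-rq\|=\|p\wedge q\| .$$

In the equality case $\|\varphi(p)\|\|\varphi(q)\|=\|p\|\|q\|>0$, so $p,q\ge0$.

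Now suppose $\tau>\chi$. By rescaling we may assume that the pair is balanced. For real $\alpha,\beta$ and $0<\eta<1/2$,

$$\varphi(\alpha+\beta)^2+\varphi(\alpha-\beta)^2\le\frac{\alpha^2}{\eta}+\frac{\beta^2}{1-\eta}. \tag{3}$$

Indeed, if $\alpha>|\beta|$, the right side exceeds the left by

$$(1-2\eta)\Big(\frac{\alpha^2}\eta-\frac{\beta^2}{1-\eta}\Big)>0 .$$

Otherwise the left side is $\varphi(\alpha+|\beta|)^2$, and (3) follows from Cauchy–Schwarz. Equality requires $\alpha/\eta=|\beta|/(1-\eta)$.

Sum (3) over the coordinates of $\bar p$ and $d$ with $\eta=\chi/(\tau+\chi)$, letting $\eta\downarrow0$ if $\chi=0$. This gives

$$\|\varphi(p)\|^2+\|\varphi(q)\|^2\le(\tau+\chi)^2 .$$

Nonnegative vectors have $\tau'\le\chi'$. Therefore

$$\tau'^2\le\tau'\chi'\le\tfrac12\|\varphi(p)\|\|\varphi(q)\|\le\Big(\frac{\tau+\chi}2\Big)^2,$$

as required. Equality forces equality in (3) in every coordinate, which gives $\bar p/\chi=|d|/\tau$.

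For (c), there is nothing to prove when $\tau\le\chi$ and $T\le C$. If $\tau\le\chi$ and $T>C$, use $\tau^2\le\tau\chi\le TC\le(T+C)^2/4$. If $\tau>\chi$ and $T\le C$, use $(\tau+\chi)/2\le T$ and $T^2\le TC$. Finally, if $\tau\ge\chi$, $T\ge C$ and $T>0$, then $(T-\tau)(T-\chi)\ge0$, so

$$\tau+\chi\le T+\tau\chi/T\le T+C. \tag{4}$$

This proves monotonicity.

Suppose the two images coincide. If their common value is off the diagonal, both states equal it. Otherwise (4) applies and is an equality, so the two states have the same sum and product. Both are in nonincreasing order, so they coincide. ■

**Lemma 8 (Optimality conditions)** For any $w,\rho$ with $c_i>0$, the choice $t_i=\max\{1,1/c_i\}$ satisfies the $i$-th constraint of (R). Every solution of (R) has the following properties.

(a) Pair $i$ has final state $(1,\max\{1,c_i\})$, and $t_i\ge\max\{1,2-c_i\}$. If $c_i>0$, then $t_i\le\max\{1,1/c_i\}$.

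(b) If $v\ne0$, then $v=\sum_i\lambda_iz_i$, where

$$0\le\lambda_i\le\frac{P^2\omega_it_i^2}{c_i},\qquad \lambda_i=0\ \text{ if }c_i>1,\qquad \lambda_i\ge P^2\omega_i\ \text{ if }c_i<1 .$$

In particular, $\|w\|\le\|b\|$, and $c_j\le1$ for some $j$.

**Proof** Consider one pair and drop its index. If $t\le c$, then $\Pi$ acts trivially in every layer and the final state is $(t,c)$. If $t>c$, the state reaches the diagonal and stays there. Since $\Pi$ never increases $T$ and never decreases $TC$, the final value then satisfies $\sqrt{tc}\le T\le t$. This proves the feasibility claim.

At a solution every $T_i$ equals 1, since otherwise $b_i$ could be decreased. Thus either $t=1\le c$, or the final state is $(1,1)$ with $c<1\le t$ and $tc\le1$. This gives (a), except for the bound $t\ge2-c$.

Suppose $P>0$. For $1\le l\le L-1$, put

$$Q_l=\prod_{k=l+1}^{L-1}\rho_k,\qquad A_l=\frac{t+c/Q_l}2\prod_{k=l+1}^{L-1}\frac{1+\rho_k}2 .$$

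Here $c/Q_l$ is the preactivation value of $C$ in layer $l$ if $\Pi$ has not yet changed the state. The difference $A_{l+1}-A_l$ has the sign of $(1-\rho_{l+1})(t-c/Q_l)$.

If $t\le c$, it follows that every $A_l\ge A_{L-1}\ge t$. Otherwise $A_l$ is smallest at the first $l$ with $t\ge c/Q_l$, where it equals the final $T$. Hence

$$T=\min\{t,A_1,\dots,A_{L-1}\}.$$

In particular $T\le A_{L-1}=(t+c)/2$. By continuity this also holds when $P=0$, which completes (a).

For (b), fix $\rho$; we have $P>0$. The formula for $T$ shows that the least feasible $t$ is a convex function $\psi(c)$. It is the maximum of the constant 1 and affine functions with slopes $-1/Q_l\le-1$. Moreover, $\psi=1$ on $[1,\infty)$ and $\psi>1$ on $[0,1)$.

Let $-\xi$ be a subgradient of $\psi$ at $c>0$. Then $\xi\ge0$, with $\xi=0$ if $c>1$ and $\xi\ge1$ if $c<1$. For $r\ge1$ we have $(T,C)\preceq(rT,C/r)$, so Lemma 7(c) gives $\psi(c/r)\le r\psi(c)$. Letting $r\downarrow1$ yields $\xi\le\psi(c)/c$.

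The vector $v$ minimizes the convex function

$$\|v\|^2+P^2\sum_i\omega_i\,\psi(v^\top z_i)^2$$

over $v\ge0$. Its optimality condition is $v=\sum_iP^2\omega_it_i\xi_iz_i$. The multipliers of $v\ge0$ vanish by complementary slackness, because this sum is nonnegative. This proves the bounds on $\lambda_i$.

Finally, $\|v\|^2=\sum_i\lambda_ic_i\le P^2\|b\|^2$, and $v\neq0$ requires some $\lambda_j>0$. ■

**Proof [Proof of Theorem 3]** By homogeneity and the AM–GM inequality, max-margin networks are, up to layer rescaling, the feasible networks that minimize the product of the squared layer norms. They exist by compactness. Take one, and rescale its layers without changing $f_\theta$ so that $\|a\|=1$ and $\sigma_1(W_l)=1$ for $l\ge2$.

*Step 1: comparison.* Write $W_1=(U\ \ V)$ according to the two input blocks. Let $w$ and $b$ be the vectors of column norms of $U$ and $V$, and let $\rho_l=\sigma_2(W_l)$. The product of the squared layer norms is at least $J(w,b,\rho)$.

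The first preactivations of pair $i$ are $Uz_i\pm\varepsilon_iVe_i$. Since $\|Uz_i\|\le w^\top z_i$, their state is $\preceq(t_i,w^\top z_i)$. By Lemma 7, the state of the pair remains dominated by its state in the width-two network at every stage.

The last-layer features $h_i^\pm=h(x_i^\pm)$ satisfy

$$\tfrac12\|rh_i^+-h_i^-/r\|\ge\tfrac12a^\top(rh_i^+-h_i^-/r)\ge\tfrac12(r+1/r)\ge1 \tag{5}$$

for every $r>0$. Thus their state $(\tau,\chi)$ has $1\le\tau\le T_i$, so $(w,b,\rho)$ is feasible for (R). Every feasible point of (R) defines a feasible network with product $J$. The two optimal values therefore agree, and $(w,b,\rho)$ solves (R).

*Step 2: pairs with $c_i\le1$.* Lemma 8 gives $T_i=1$, so $\tau=1$ for every pair. The infimum in (2) is attained because $h_i^\pm\ne0$, and (5) shows that it is attained at $r=1$. Hence

$$h_i^+-h_i^-=2a,\qquad \|h_i^+\|=\|h_i^-\| .$$

If $c_i\le1$, comparison gives $\chi\le1$, while nonnegativity of the features gives $\chi\ge\tau=1$. So $h_i^+$ and $h_i^-$ are orthogonal and have disjoint supports. It follows that $h_i^\pm=|a|\pm a$.

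At least one such pair exists, by Lemma 8(b) or because $v=0$. Its two features have equal norm, so $|a|^\top a=0$.

*Step 3: pairs with $c_i>1$.* Suppose that such a pair exists. Then $w\ne0$ and all $\rho_l>0$. Fix $j$ with $c_j\le1$. By Step 2, pair $j$ has final state $(1,1)$ in both networks. Working backward with Lemma 7, and using $\rho_l>0$, its states in the two networks agree at every stage.

In the first layer this makes the pair balanced and gives $\|Uz_j\|=w^\top z_j$. All entries of $z_j$ are positive, so equality in the triangle inequality forces $U=m_1w^\top$ for a unit vector $m_1$.

We claim that the preactivations of pair $j$ in layer $l$ are $Cm_l\pm Tu_l$, where $(T,C)$ is their state and $m_l,u_l$ are orthonormal. This holds for $l=1$. Given the claim for $l$, the equality case of Lemma 7(b) shows that the ReLU preserves this form, with the same $m_l,u_l$, and that

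$$\max\{1,C/T\}\,m_l\ge|u_l|\quad\text{entrywise}. \tag{6}$$

The next matrix has operator norm 1 and preserves $\tau$, so the pair stays balanced. This proves the claim for $l+1$, with

$$W_{l+1}u_l=u_{l+1},\qquad W_{l+1}m_l=\rho_{l+1}m_{l+1}.$$

Step 2 identifies $u_{L-1}=a$ and $m_{L-1}=|a|$.

Now take $i$ with $c_i>1$, so that $t_i=1$. Its first half-difference $d_i=\varepsilon_iVe_i$ has norm 1, and so does its final half-difference $a$. No step can increase this norm, so every step preserves it. A ReLU that preserves the norm of a difference preserves the difference itself. Hence

$$a^\top W_{L-1}\cdots W_2\,d_i=1=a^\top W_{L-1}\cdots W_2\,u_1 .$$

The row vector here has norm at most 1, and $d_i,u_1$ are unit vectors. Thus $d_i=u_1$.

Pair $i$ therefore starts at $(w^\top z_i)m_1\pm u_1$. Inductively, its preactivations in layer $l$ are $(c_i/Q_l)m_l\pm u_l$. These are nonnegative by (6), because the state of pair $j$ satisfies

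$$\max\{1,C/T\}\le\max\Big\{1,\frac{c_j}{Q_lt_j}\Big\}\le\frac{c_i}{Q_l}.$$

The ReLU leaves them unchanged, which continues the induction. We conclude that $h_i^\pm=c_i|a|\pm a$.

The feature formula gives $\operatorname{Tr}\Sigma_B=1$ and $\operatorname{Tr}\Sigma_W=\operatorname{Var}_i(\max\{1,c_i\})$. Since some $c_j\le1$, the variance vanishes exactly when all $c_i\le1$. ■

## Appendix B. Proofs of Proposition 4 and Theorem 1

At a solution of (R), all pairs in cluster $g$ share the values $c_g$ and $t_g$. When $v\ne0$, let $\Lambda_g$ be the sum of their multipliers. Lemma 8(b) then holds with $\Lambda_g,\Omega_g$ in place of $\lambda_i,\omega_i$. Set $\rho_1=\|w\|/\|b\|$, so that

$$J=\|b\|^2\prod_{l=1}^{L-1}(1+\rho_l^2),\qquad \prod_{l=1}^{L-1}\rho_l=\frac{\|v\|}{\|b\|},\qquad \|b\|^2=\sum_g\Omega_gt_g^2\ge\Omega\asymp N. \tag{7}$$

Since $v\ge0$ and the centers have positive entries, $c_g\asymp\|v\|$ and $\Lambda_g\lesssim\|v\|$. The constants depend only on the centers.

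**Proof [Proof of Proposition 4(a) and (b)]** Fix $L$ and put $\mu=N^{-1/(L-1)}$. Choose a fixed $v^\circ\ge0$ with $z_g^\top v^\circ\ge1$ for all $g$. The choice

$$\rho_l=\sqrt\mu\ \ (l\ge2),\qquad w=v^\circ/P,\qquad t_g=1$$

is feasible. It has $\|w\|^2=\|v^\circ\|^2N\mu$, and so $J\le\Omega(1+O(\mu))$.

By (7), every solution has $\rho_l^2=O(\mu)$ for all $l\ge1$, and $t_g\to1$ for heavy $g$. The bound $t_g\ge2-c_g$ gives $\|v\|\gtrsim1$. Hence

$$\prod_{l=1}^{L-1}\rho_l^2\gtrsim N^{-1}=\mu^{L-1}.$$

It follows that $\rho_l^2\asymp\mu$ for every $l$, that $\|v\|\asymp1$, and that

$$P^2\Omega_g\asymp N^{1/(L-1)-\gamma_g}.$$

For $g\notin I_L$, this quantity tends to zero, so Lemma 8 gives $\Lambda_g\to0$. For $g\in I_L$, it diverges while $\Lambda_g$ stays bounded, so $c_g\ge1$ for large $N$. Also $\Lambda_g=0$ whenever $c_g>1$. Every limit point of $(v,\Lambda)$ therefore satisfies the KKT conditions that define $v_L$. This proves (a).

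Under the assumptions of (b), linear independence makes $\Lambda_g$ converge to a positive limit for each $g\in I_L$. Thus $c_g=1$ for these clusters when $N$ is large. For the other clusters, (a) gives $c_g<1$. ■

**Proof [Proof of Proposition 4(c)]** All estimates in this proof are uniform in $L>K$. Suppose that some $c_g>1$. Then $\|v\|\gtrsim1$, so all $t_g\asymp1$ and $\|b\|^2\asymp N$.

Let $\delta$ be the total weight of the light clusters divided by $N$. Then $\delta=o(N^{-1/K})$. Since $P^2N\asymp\|v\|^2/\rho_1^2$, Lemma 8 gives

$$\Lambda_g\lesssim\frac{\delta}{\rho_1^2}\,\|v\|\qquad\text{for light }g. \tag{8}$$

We claim that $\delta/\rho_1^2\to0$.

If some heavy cluster has $c_g<1$, then

$$\|v\|\gtrsim\Lambda_g\gtrsim P^2N\asymp\|v\|^2/\rho_1^2 .$$

So $\rho_1^2\gtrsim1$, and the claim holds.

Otherwise all heavy clusters have $c_g\ge1$ and $t_g=1$. Let $\bar\rho$ be the geometric mean of $\rho_1,\dots,\rho_{L-1}$. By (7) and $L-1\ge K$, we have $\bar\rho^2\gtrsim N^{-1/K}$, and so $\delta=o(\bar\rho^2)$. It remains to exclude $\rho_1<\bar\rho/2$.

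In that case $\bar\rho\le1$. Keep $v$, replace $\rho_2,\dots,\rho_{L-1}$ by $\bar\rho$, and replace each $t_g$ by $\max\{1,1/c_g\}$. This is feasible by Lemma 8. The new $w$ has norm $\bar\rho\|b\|$, and only the light values of $t_g$ change. The new cost is therefore at most

$$(1+O(\delta))\,\|b\|^2(1+\bar\rho^2)^{L-1}.$$

The function $x\mapsto\log(1+e^{2x})$ is convex, with second derivative at least $\bar\rho^2/4$ on $[\log(\bar\rho/2),\log\bar\rho]$. Bounding each term by the tangent at $\log\bar\rho$, and keeping the remainder for $l=1$, gives

$$\sum_{l=1}^{L-1}\log(1+\rho_l^2)\ge(L-1)\log(1+\bar\rho^2)+\frac{(\log2)^2}{8}\,\bar\rho^2 .$$

Since $\delta=o(\bar\rho^2)$, the new cost is smaller than the old one for large $N$. This contradiction proves the claim.

For a heavy cluster, $\Lambda_g>0$ implies $\Lambda_g\|z_g\|^2\le c_g\le1$. Together with (8), this gives $\|v\|\le O(1)+o(\|v\|)$. So $v$ is bounded and the light multipliers tend to zero. A cluster with $c_g>1$ has $\Lambda_g=0$, and hence

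$$1<c_g\le\sum_{g'\text{ heavy},\ g'\ne g}\frac{z_g^\top z_{g'}}{\|z_{g'}\|^2}+o(1).$$

For large $N$ this contradicts (1). ■

**Proof [Proof of Theorem 1]** If $\mathcal B$ is empty, a single pair suffices. Otherwise let $K=\max\mathcal B$, and choose $R>6$ with

$$\Big(\frac{R/6-1}{|\mathcal B|+1}\Big)^2>M .$$

We first specify nonnegative centers. One heavy cluster has a coordinate of its own, with center equal to the corresponding unit vector. For each $j\in\mathcal B$, take three new coordinates and place the following clusters in them.

| Center | Exponent | Belongs to $I_L$ |
|---|---|---|
| $z_{j,1}=(R,0,0)$ | $0$ | always |
| $z_{j,2}=(1,1,2)$ | $1/(j-\frac12)$ | when $L\le j$ |
| $z_{j,3}=(0,\frac{R}{R-2},0)$ | $1/(j-\frac32)$ | when $L<j$ |

The third cluster is omitted when $j=2$.

The blocks are orthogonal, so $v_L$ can be computed in each block separately. Its inner product with the isolated center is 1. In block $j$ there are three cases.

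- If $L>j$, then $v_L=z_{j,1}/R^2$. Its inner products with the other two centers are $1/R$ and $0$.
- If $L=j$, then $v_L=z_{j,2}/6$. Its inner product with the heavy center $z_{j,1}$ is $R/6$.
- If $L<j$, all three constraints are tight, and

$$v_L=\Big(\frac1R,\ 1-\frac2R,\ \frac1{2R}\Big)=\frac{3}{4R^2}\,z_{j,1}+\frac1{4R}\,z_{j,2}+\Big(1-\frac2R\Big)\Big(1-\frac9{4R}\Big)z_{j,3}.$$

Thus the conditions of Proposition 4(b) hold for every $L\le K$ outside $\mathcal B$. Condition (1) also holds, since each sum is at most $1/R$.

The centers are linearly independent, so each $v_L$ depends continuously on them. The finitely many conditions just checked are open. We may therefore add a small positive number to every entry of every center, preserving these conditions and changing the inner products arbitrarily little. We then scale all centers by a common factor so that $\|z_g\|\le1/2$. This changes neither the conditions nor the values $v_L^\top z_g$.

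Give cluster $g$ exactly $\lceil N^{1-\gamma_g}\rceil$ pairs, each with $\varepsilon_i=\sqrt{1-\|z_g\|^2}$. All inputs are unit vectors, and $\Omega_g\asymp N^{1-\gamma_g}$. For large $N$, Theorem 3 and Proposition 4(b,c) give $\mathrm{NC1}=0$ for every $L\notin\mathcal B$.

Now let $L\in\mathcal B$. Each heavy cluster contains a fraction $1/(|\mathcal B|+1)+o(1)$ of the pairs. By Proposition 4(a), two heavy clusters have $c_g$ arbitrarily close to $1$ and to $R/6$, respectively. A random variable taking two values at distance $\Delta$ with probabilities $\pi$ and $\pi'$ has variance at least $\pi\pi'\Delta^2$. Theorem 3 and the choice of $R$ give $\mathrm{NC1}\ge M$. ■

## Appendix C. Proof of Theorem 2

**Proof [Part (a)]** Suppose that a solution of (R) has $c_i>1$. Then every $c_j>1/\kappa$, so Lemma 8 gives $t_j\le\kappa$ and

$$\|w\|^2\le\|b\|^2\le\kappa^2\Omega,\qquad \pi:=\frac{b_i^2}{\|w\|^2+\|b\|^2}\ge\frac{\omega_i}{2\kappa^2\Omega}.$$

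Fix a layer $2\le l\le L-1$ and take $r>1$ close to 1. Multiply $w$ and all $b_j$ with $j\ne i$ by $\sqrt r$, and divide $\rho_l$ by $r$.

For $j\ne i$, the preactivation state in layer $l$ changes from $(T,C)$ to $(\sqrt r\,T,C/\sqrt r)\succeq(T,C)$. These pairs remain feasible by Lemma 7(c). Pair $i$ remains feasible because $t_i=1<c_i/\sqrt r$.

The cost is multiplied by

$$\big(\pi+(1-\pi)r\big)\,\frac{1+\rho_l^2/r^2}{1+\rho_l^2}.$$

Its derivative at $r=1$ must be nonnegative, which gives

$$\rho_l^2\le\frac{1-\pi}{1+\pi}\le e^{-2\pi}.$$

Consequently,

$$1<c_i^2\le P^2\|w\|^2\|z_i\|^2\le\kappa^2\Omega\,\|z_i\|^2\exp\Big(-\frac{(L-2)\,\omega_i}{\kappa^2\Omega}\Big).$$

This is impossible for large $L$. For unit vectors with $\|z_i\|\le1/2$, we have $1\le\omega_i\le4/3$. Hence $\Omega/\omega_i\le4n/3$ and $\Omega\|z_i\|^2\le n$, which gives the stated bound. ■

**Proof [Part (b)]** Take $D=1$. Let $n-1$ pairs have center $r=1/4$, let one pair have center $1/2$, and choose the $\varepsilon_i$ so that all inputs are unit vectors. The two clusters have weights $\Omega_0=\frac{16}{15}(n-1)$ and $\Omega_1=\frac43$. Put

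$$X=\log\big(r\sqrt{\Omega_0}\big)=\tfrac12\log\frac{n-1}{15}>0,\qquad F(x)=\frac{\sqrt{\Omega_0}}r\Big(2\cosh\frac{x}{L-1}\Big)^{L-1}.$$

The choice $t_0=t_1=1$ and $\rho_l=w/\sqrt{\Omega_0}=e^{-X/(L-1)}$ for $l\geq 2$, with the same formula for $w$ when $L=2$, has $c_0=1$ and $c_1=2$. It is feasible, and so

$$\min J\le(1+\Omega_1/\Omega_0)F(X). \tag{9}$$

A collapsed solution has $c_1\le1$, and hence $c_0\le1/2\le t_0/2$. We show that every parameter choice with a common value $t_0>0$ on the large cluster and with $c_0\le t_0/2$ satisfies

$$J\ge T_0^2\,F(X+\tfrac13). \tag{10}$$

By continuity we may assume that $w$ and all $\rho_l$ are positive.

Set $x_1=\log(\sqrt{\Omega_0}\,t_0/w)$ and $x_l=-\log\rho_l$ for $l\ge2$. If $(T,C)$ is the preactivation state of the large cluster in layer $l$, put

$$y_l=\max\{0,\log(T/C)\},\qquad p_l=x_l-y_l .$$

After layer $l$, the value of $\log(C/T)$ is $X-\sum_{k\le l}p_k$. It is always nonnegative, and it vanishes at the last layer and whenever $y_l>0$. Thus $p_l\ge0$ whenever $y_l>0$, and

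$$\sum_lp_l=X,\qquad \sum_ly_l=\log(t_0/c_0)\ge\log2 .$$

In layer $l$, the map $\Pi$ multiplies $TC$ by $\cosh^2(y_l/2)$. Hence

$$T_0^2=t_0\,wr\,P\prod_l\cosh^2(y_l/2).$$

Dropping the contribution of the single pair to $J$ gives

$$\frac J{T_0^2}\ge\frac{\sqrt{\Omega_0}}r\prod_{l=1}^{L-1}\frac{2\cosh(p_l+y_l)}{\cosh^2(y_l/2)}.$$

With $\vartheta_l=\tanh(y_l/2)\in[0,1)$,

$$\frac{\cosh(p_l+y_l)}{\cosh^2(y_l/2)}=(1+\vartheta_l^2)\cosh p_l+2\vartheta_l\sinh p_l\ge\cosh(p_l+\vartheta_l).$$

Here we used $\cosh\vartheta\le1+\vartheta^2$ and $\sinh\vartheta\le2\vartheta$ on $[0,1]$. Subadditivity of $\tanh$ gives

$$\sum_l\vartheta_l\ge\tanh\big(\tfrac12\log2\big)=\tfrac13 .$$

Jensen's inequality for $\log\cosh$ now proves (10).

If a collapsed solution exists, then (9), (10) and the convexity of $\log F$ imply

$$\frac13\tanh\frac X{L-1}\le\log\Big(1+\frac{\Omega_1}{\Omega_0}\Big)\le\frac5{4(n-1)}.$$

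For $L\le\frac1{10}n\log n$, the left side is at least $(\frac53-o(1))/n$. This is a contradiction for large $n$. ■

## Appendix D. Proof of Corollary 6

Let $\mathcal U$ be the set of parameters with $\operatorname{Tr}\Sigma_B>0$ that satisfy the asserted NC1 inequality. It is open and invariant under positive scaling, and by Theorem 1 it contains all max-margin networks.

Define the normalized margin

$$\Gamma(\theta)=\frac{\min_x\,y(x)f_\theta(x)}{\|\theta\|^L},$$

where the minimum is over the dataset. Let $\Gamma^*$ be its maximum, and let $\theta^*$ be a max-margin network. By compactness of the unit sphere, there is $\eta>0$ such that $\Gamma(\theta)>\Gamma^*-\eta$ implies $\theta\in\mathcal U$.

For the logistic loss $\ell$, we use the argument of [17]. As $\lambda\to0$, the loss of a minimizer $\theta_\lambda$ tends to zero, so $r=\|\theta_\lambda\|\to\infty$. Comparison with $r\theta^*/\|\theta^*\|$ gives

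$$\ell\big(r^L\Gamma(\theta_\lambda)\big)\le2n\,\ell(r^L\Gamma^*).$$

Therefore $\Gamma(\theta_\lambda)\to\Gamma^*$.

For the square loss, $\theta^*$ interpolates the labels by Theorem 3. Hence $\|\theta_\lambda\|\le\|\theta^*\|$, and the residuals tend to zero. Every limit point of $\theta_\lambda$ is then a max-margin network. This proves (a).

For (b), fix $\lambda$. All minimizers lie in a ball that does not depend on $\sigma$. On this ball, the objective and the first two feature moments converge uniformly to their noiseless values as $\sigma\to0$. Limit points of minimizers are therefore noiseless minimizers, and (a) applies.

For (c), let $\mathcal L(\theta)=\sum_x\ell(y(x)f_\theta(x))$. Lyu and Li [10, Theorem 4.1 and its extension in Appendix A] prove that, for homogeneous ReLU networks, the quantity $\ell^{-1}(\mathcal L(\theta))/\|\theta\|^L$ is nondecreasing along Clarke gradient flow once $\mathcal L<\log2$. This quantity is at most $\Gamma(\theta)$, and it tends to $\Gamma^*$ along the ray through $\theta^*$. It therefore exceeds $\Gamma^*-\eta$ on a neighborhood of a large multiple of $\theta^*$. Trajectories started in that neighborhood remain in $\mathcal U$. ■

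## References

[1] Anonymous. Early alignment without neural collapse in two-layer ReLU networks on Gaussian XOR. Under review for the Workshop on High-dimensional Learning Dynamics, 2026.

[2] Zhen Dai, Mina Karzand, and Nathan Srebro. Representation costs of linear neural networks: Analysis and design. In Advances in Neural Information Processing Systems, 2021.

[3] Tolga Ergen and Mert Pilanci. Revealing the structure of deep neural networks via convex duality. In International Conference on Machine Learning, 2021.

[4] Tomer Galanti, Liane Galanti, and Ido Ben-Shaul. On the implicit bias towards minimal depth of deep neural networks. arXiv:2202.09028, 2022.

[5] Pankhil Gawade, Kirsten Fischer, Guy Wolf, and Ewa Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.

[6] Wanli Hong and Shuyang Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

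[7] Alfred Horn. On the singular values of a product of completely continuous operators. Proceedings of the National Academy of Sciences, 36(7):374–375, 1950.

[8] Daniel Hsu, Vidya Muthukumar, and Ji Xu. On the proliferation of support vectors in high dimensions. In International Conference on Artificial Intelligence and Statistics, 2021.

[9] Arthur Jacot, Peter Súkeník, Zihan Wang, and Marco Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. In International Conference on Learning Representations, 2025.

[10] Kaifeng Lyu and Jian Li. Gradient descent maximizes the margin of homogeneous neural networks. In International Conference on Learning Representations, 2020.

[11] Hancheng Min, Zhihui Zhu, and René Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. In Advances in Neural Information Processing Systems, 2025.

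[12] Vardan Papyan, X. Y. Han, and David L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. Proceedings of the National Academy of Sciences, 117(40):24652–24663, 2020.

[13] Anamika Paul Rupa. Neural collapse dynamics: Depth, activation, regularisation, and feature norm threshold. arXiv:2604.00230, 2026.

[14] Peter Súkeník, Marco Mondelli, and Christoph Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. arXiv:2305.13165, 2023.

[15] Peter Súkeník, Marco Mondelli, and Christoph Lampert. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? arXiv:2405.14468, 2024.

[16] Peter Súkeník, Christoph Lampert, and Marco Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.

[17] Colin Wei, Jason D. Lee, Qiang Liu, and Tengyu Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In Advances in Neural Information Processing Systems, 2019.

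[18] Emanuele Zangrando, Piero Deidda, Simone Brugiapaglia, Nicola Guglielmi, and Francesco Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991, 2024.
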